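# Optimal large deviations in randomized selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In ranking and selection, large deviations theory prescribes the share of the budget that each alternative should receive. These shares are often used as sampling probabilities. We ask what such randomization does to the error exponent, and how much of it an optimal allocation can tolerate. For an arbitrary constraint on the sampling probabilities, we find the best attainable exponent and a balancing rule that attains it. With three or more alternatives, drawing from the optimal shares is never rate-optimal, can lose almost the whole exponent, and cannot be repaired by feedback that is continuous in the observed shares. However, a discontinuous correction applied with probability $1-e^{-\Gamma^*}$ recovers the optimal exponent $\Gamma^*$ exactly, for general sampling distributions and any number of alternatives. No smaller function of $\Gamma^*$ has this property. The guarantee extends to adaptive procedures.

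## 1 Introduction

Consider $M>2$ alternatives with sampling distributions $F_x$, means $\mu_x$, and a unique best alternative $x^*=\arg\max_x\mu_x$. After spending a budget of samples, we select the alternative with the largest sample mean. Glynn & Juneja (2004) showed that, if alternative $x$ receives a deterministic share $\alpha_x$ of the budget, the probability of false selection decays exponentially. They also characterized the shares $\alpha^*$ that give the largest exponent $\Gamma^*$. The BOLD algorithm of Chen & Ryzhov (2023) learns $\alpha^*$ by checking which side of each optimality condition is too small and sampling accordingly.

A simpler way to use $\alpha^*$, or an estimate of it, is to sample $x$ with probability $\alpha^*_x$ (see, e.g., Pasupathy et al., 2014). Chen and Ryzhov include this method in their experiments as an "oracle" and give it the true $\alpha^*$. They find that it does poorly at moderate budgets, and suggest that alternatives with very small shares go unsampled for too long. This raises a question about the underlying theory: *how random can a rate-optimal allocation be?* The question also matters when randomization is imposed, for instance by an exploration floor or by the protocol of a trial.

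The closest result that we know is due to Wu & Zhou (2018), who computed the exponent of independent sampling for two normal alternatives. Wang et al. (2023) bound the exponent of a procedure in terms of the large deviations of its sample sizes. Goldberger (2026) and Li & Wan (2026) establish losses caused by having to learn $\alpha^*$, whereas the loss studied here occurs even when $\alpha^*$ is known. The clinical trials literature has many designs that steer random assignments toward a target (Efron, 1971; Wei, 1978; Hu & Zhang, 2004). There, Hu et al. (2009) showed that discontinuous steering can minimize the asymptotic variance of the allocation. We are not aware of a result that optimizes the selection exponent over such designs.

We make three contributions. First, suppose that the conditional distribution of each sampling decision must lie in a given set $Q$. We prove that the best possible exponent is

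$$V(Q)=\min_{\xi\in\Xi}\,\max_{q\in Q}\Big(-\log\sum_y q_ye^{-\xi_y}\Big),\tag{1}$$

where $\Xi$ is a convex set built from the rate functions. It is attained by a rule that evaluates the same quantities as BOLD. The exponents of Glynn & Juneja and of Wu & Zhou are special cases of (1).

Second, we show that no allocation whose sampling probabilities depend continuously on the observed shares is rate-optimal. The exponent of the oracle is of order $\min\{\Gamma^*,\min_x\alpha^*_x\}$, so the effect noticed by Chen and Ryzhov persists as the budget grows. The best fixed probabilities satisfy the Glynn–Juneja conditions with each rate function $I$ replaced by $1-e^{-I}$. They need at most $1/\log\frac{M}{M-1}$ extra samples per unit of log error probability, and this constant is sharp.

Third, we show that very little steering removes the loss entirely. Follow the oracle with probability $e^{-\Gamma^*}$, and otherwise sample the alternative that is furthest behind its share. This is rate-optimal. To first order, the expected number of corrections is at most $\log(1/\text{error probability})$, regardless of $M$.

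Our proof of (1) uses a no-regret learner to steer a vector of counts, an idea from approachability (Abernethy et al., 2011) and game-based pure exploration (Degenne et al., 2019). The formula is an analog of Hopf's formula for Hamilton–Jacobi equations (Bardi & Evans, 1984). The third result follows a set of lagging alternatives, much as one follows a set of overloaded queues in Stolyar & Ramanan (2001).

Like the theorem of Glynn & Juneja, formula (1) concerns allocations that may depend on the distributions but not on the samples. Section 4.4 shows that our correction also preserves the exponent of an adaptive procedure. We do not claim that such a procedure attains $\Gamma^*$.

## 2 Preliminaries

Section 2.1 defines randomized allocations, Section 2.2 recalls the deterministic theory, and Section 2.3 gives examples of constraints.

### 2.1 Definitions and notation

Let $W_{x,k}\sim F_x$ be the $k$th sample of $x$, with all samples independent. Each alternative is sampled once, after which decisions $x^0,x^1,\ldots$ are made. Let $N^n_x=1+\sum_{t<n}1_{\{x^t=x\}}$, and let $\theta^n_x$ be the mean of the first $N^n_x$ samples of $x$. The error probability is
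$$P_n=P\Big(\max_{x\ne x^*}\theta^n_x\ge\theta^n_{x^*}\Big).$$
The *exponent* of an allocation is $\lim_n-\frac1n\log P_n$, when this limit exists.

An allocation is *static* if $\{x^n\}$ is independent of $\{W_{x,k}\}$. It may be random, and it may react to its own past decisions. Let $q^n$ be the conditional distribution of $x^n$ given $x^0,\ldots,x^{n-1}$. For a nonempty compact subset $Q$ of the probability simplex $\Sigma$, a static allocation is *$Q$-feasible* if $q^n\in Q$ almost surely for every $n$.

We write $e_y$ for the $y$th unit vector, $\mathbf 1$ for the vector of ones, and $|N|=\sum_yN_y$.

### 2.2 The deterministic convergence rate

Let $\Psi_x(\gamma)=\log E e^{\gamma W_{x,1}}$ and $I_x(u)=\sup_\gamma\{\gamma u-\Psi_x(\gamma)\}$. We make the following standard assumption throughout.

**Assumption 2.1.** Each $F_x$ is nondegenerate and $\Psi_x$ is finite near zero. For each $x\neq x^*$, every $u\in[\mu_x,\mu_{x^*}]$ is a value of both $\Psi_x'$ and $\Psi'_{x^*}$ at interior points of their domains.

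Then $I_x$ and $I_{x^*}$ are smooth, with positive second derivatives, in a neighbourhood of $[\mu_x,\mu_{x^*}]$. Each vanishes together with its derivative at its own mean. For $N\ge0$, define

$$\Gamma_x(N)=\min_{u\in[\mu_x,\mu_{x^*}]}\{N_{x^*}I_{x^*}(u)+N_xI_x(u)\},\qquad\Gamma(N)=\min_{x\ne x^*}\Gamma_x(N),\tag{2}$$

and let $\Gamma^*=\max_{\alpha\in\Sigma}\Gamma(\alpha)$. Glynn & Juneja (2004) proved that a maximizer $\alpha^*$ has positive entries and satisfies the individual and total balance conditions

$$\Gamma_x(\alpha^*)=\Gamma^*\quad(x\neq x^*),\qquad\sum_{x\ne x^*}m_x=1,\quad\text{where } m_x=\frac{I_{x^*}(u_x)}{I_x(u_x)}.\tag{3}$$

Here $u_x\in(\mu_x,\mu_{x^*})$ is the minimizer in (2) at $\alpha^*$. We write $\alpha^*_{\min}=\min_y\alpha^*_y$.

The per-sample costs of making $\theta_x$ and $\theta_{x^*}$ meet at $u$ form the vector
$$\xi(x,u)=I_{x^*}(u)e_{x^*}+I_x(u)e_x.$$
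Let $\Xi$ be the convex hull of these vectors over $x\ne x^*$ and $u\in[\mu_x,\mu_{x^*}]$. This set is compact, and $\Gamma(N)=\min_{\xi\in\Xi}\xi\cdot N$.

The gradient of $\Gamma_x$ at $\alpha^*$ is $g^x=\xi(x,u_x)$, and (3) gives

$$g^x\cdot\alpha^*=\Gamma^*,\qquad\sum_{x\ne x^*}\frac{g^x}{I_x(u_x)}=\mathbf 1,\qquad\sum_{x\ne x^*}\frac1{I_x(u_x)}=\frac1{\Gamma^*}.\tag{4}$$

These identities show that $\alpha^*$ is unique. Indeed, any maximizer $\alpha$ has $g^x\cdot\alpha\ge\Gamma_x(\alpha)\ge\Gamma^*$, and (4) forces equality. Thus $u_x$ is also the minimizer at $\alpha$, which determines each ratio $\alpha_x/\alpha_{x^*}$.

Because our sample sizes are random, we need a uniform version of the usual error estimate. All lemmas are proved in the Appendix.

**Lemma 2.1.** For every $\delta>0$, there is $c>0$ such that, for every static allocation and every $n$,
$$c\,e^{-\delta n}\,Ee^{-\Gamma(N^n)}\le P_n\le(M-1)\,Ee^{-\Gamma(N^n)}.$$

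In particular, no static allocation has an exponent above $\Gamma^*$. One whose exponent equals $\Gamma^*$ is called *rate-optimal*.

### 2.3 Examples

Write $h(q,\xi)=-\log\sum_yq_ye^{-\xi_y}$, so that $V(Q)=\min_{\xi\in\Xi}\max_{q\in Q}h(q,\xi)$.

**No constraint.** If $Q=\Sigma$, then $\max_qh(q,\xi)=\max_y\xi_y$, and the minimax theorem gives $V(\Sigma)=\Gamma^*$.

**Independent sampling.** If $Q=\{p\}$, the decisions are independent draws from $p$. The oracle is the case $p=\alpha^*$.

**Probability floors.** If $Q=\{q\in\Sigma:q\ge\pi\}$ with $\pi\geq 0$ and $|\pi|\le1$, then
$$\max_{q\in Q}h(q,\xi)=-\log\Big(\sum_y\pi_ye^{-\xi_y}+(1-|\pi|)\,e^{-\max_y\xi_y}\Big).$$
The floor applies at every stage. Randomly permuting a deterministic schedule loses nothing, but violates a positive floor toward the end of the schedule.

**Top-two sampling.** If $Q=Q_\beta=\{q\in\Sigma:q_{x^*}=\beta\}$, a coin decides whether to sample the best alternative, as in Russo (2020). The choice among the others is unconstrained.

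## 3 Two randomized balancing algorithms

The algorithm in Figure 1 handles an arbitrary $Q$. It averages the gradients of the pairwise rates, giving more weight to comparisons that have fallen behind. It then chooses the best permitted response to this average.

> **Step 0:** Sample each alternative once and set $n=0$.
>
> **Step 1:** For each $x\ne x^*$, evaluate $\Gamma_x(N^n)$ and its minimizer $u^n_x$ in (2).
>
> **Step 2:** Let $\lambda^n_x\propto\exp\big(-\Gamma_x(N^n)/\sqrt{n+1}\big)$ sum to one over $x\neq x^*$, and set $\xi^n=\sum_{x\ne x^*}\lambda^n_x\,\xi(x,u^n_x)$.
>
> **Step 3:** Choose $q^n\in\arg\max_{q\in Q}h(q,\xi^n)$ and draw $x^n$ from $q^n$.
>
> **Step 4:** Sample $x^n$, increase $n$ by one, and go to Step 1.

Figure 1: Balancing under a constraint $Q$.

Under probability floors, Step 3 gives the free mass $1-|\pi|$ to $x^*$ when
$$\sum_{x\neq x^*}\lambda^n_xI_{x^*}(u^n_x)>\max_{x\neq x^*}\lambda^n_xI_x(u^n_x),$$
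and otherwise to a maximizer on the right. If the products on the right are all equal, this is the total balance test of BOLD.

The algorithm in Figure 2 is a multi-alternative version of the biased coin of Efron (1971). Its inputs are a positive target $\alpha\in\Sigma$ and a number $\rho\in(0,1)$. It uses no other information about the distributions, and it satisfies $q^n\ge\rho\alpha$.

> **Step 0:** Set $n=0$ and $K^0_x=0$ for every $x$.
>
> **Step 1:** With probability $\rho$, *draw* $x^n$ from $\alpha$. Otherwise make a *correction*: take $x^n=\arg\min_xK^n_x/\alpha_x$, breaking ties by index.
>
> **Step 2:** Sample $x^n$, set $K^{n+1}=K^n+e_{x^n}$, increase $n$ by one, and go to Step 1.

Figure 2: The biased coin with target $\alpha$.

## 4 Theoretical analysis

Section 4.1 proves formula (1). Section 4.2 treats independent sampling and continuous feedback. Section 4.3 determines how much randomization is free, and Section 4.4 extends that result to adaptive procedures.

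### 4.1 The optimal exponent

The algorithm in Figure 1 expects the decision $x^t$ to raise $\Gamma$ by $\xi^t_{x^t}$. The next lemma says that these predictions cannot be too optimistic on average, however the random decisions turn out.

**Lemma 4.1.** There is a constant $C_0$, depending only on the distributions, such that for every sequence of decisions and every $n\ge1$,
$$\sum_{t<n}\xi^t_{x^t}\le\Gamma(N^n)+C_0\sqrt n.$$

**Theorem 4.1.** Let $Q\subseteq\Sigma$ be nonempty and compact. Every $Q$-feasible allocation satisfies $\limsup_n-\frac1n\log P_n\le V(Q)$. The algorithm in Figure 1 satisfies
$$P_n\le(M-1)\exp\big(-nV(Q)+C_0\sqrt n\big),$$
and therefore has exponent $V(Q)$.

**Proof:** Let $\xi$ attain the minimum in (1). Under any $Q$-feasible allocation,
$$E\big(e^{-\xi_{x^t}}\mid x^0,\ldots,x^{t-1}\big)=e^{-h(q^t,\xi)}\ge e^{-V(Q)}.$$
Iterating gives
$$Ee^{-\Gamma(N^n)}\ge Ee^{-\xi\cdot N^n}\ge e^{-|\xi|-nV(Q)}.$$
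The first claim follows from Lemma 2.1, since $\delta$ is arbitrary.

In Figure 1, the vector $\xi^t$ belongs to $\Xi$ and is determined by the past decisions. Step 3 therefore ensures $h(q^t,\xi^t)\ge V(Q)$. The same iteration gives $E\exp(-\sum_{t<n}\xi^t_{x^t})\le e^{-nV(Q)}$. Lemmas 4.1 and 2.1 complete the proof. □

As a first application, the total balance condition can be left to a coin when the gaps are small. Let $\Gamma^b=\max\{\Gamma(\alpha):\alpha\in\Sigma,\ \alpha_{x^*}=b\}$, and let $\mathrm{kl}$ denote binary relative entropy.

**Corollary 4.1.** For $\beta\in(0,1)$,
$$V(Q_\beta)=\min_{b\in[0,1]}\{\Gamma^b+\mathrm{kl}(b,\beta)\}.$$
Now fix a normal problem, take $\beta=\alpha^*_{x^*}$, and multiply all means by $s>0$. There is $s_0\in(0,\infty)$ such that a rate-optimal $Q_\beta$-feasible allocation exists if and only if $s\le s_0$.

**Proof:** The Gibbs variational formula gives
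$$\max_{q\in Q_\beta}h(q,\xi)=\min_b\Big\{b\xi_{x^*}+(1-b)\max_{x\ne x^*}\xi_x+\mathrm{kl}(b,\beta)\Big\}.$$
By the minimax theorem, minimizing the first two terms over $\Xi$ yields $\Gamma^b$.

In a normal problem, scaling leaves $\alpha^*$ unchanged and multiplies $\Gamma^*$ and $\Gamma^b$ by $s^2$. The second claim thus holds with
$$s_0^{-2}=\sup_{b\ne\beta}\frac{\Gamma^*-\Gamma^b}{\mathrm{kl}(b,\beta)},$$
computed at $s=1$. Taking $b=0$ shows that this supremum is positive. To see that it is finite, let $d=e_{x^*}-\sum_{x\neq x^*}m_xe_x$. Its entries sum to zero by (3), and $g^x\cdot d=0$ for every $x\neq x^*$. Each $\Gamma_x$ is smooth near $\alpha^*$, so $\Gamma^{\beta+t}\ge\Gamma(\alpha^*+td)\ge\Gamma^*-O(t^2)$. On the other hand, $\mathrm{kl}(\beta+t,\beta)\ge2t^2$. □

### 4.2 The price of independent sampling

Let $R(p)$ be the exponent of independent draws from $p$, and let $R^*=\max_pR(p)$. Define $J_y=1-e^{-I_y}$ and

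$$G_x(p)=\min_{u\in[\mu_x,\mu_{x^*}]}\{p_{x^*}J_{x^*}(u)+p_xJ_x(u)\},\qquad G(p)=\min_{x\ne x^*}G_x(p).\tag{5}$$

Since $J_y$ need not be convex, the problem defining $G_x(p)$ may have several minimizers. Let $m_x^-$ and $m^+_x$ be the smallest and largest values of $J_{x^*}/J_x$ among them.

**Corollary 4.2.** We have $R(p)=-\log(1-G(p))$. A vector $p\in\Sigma$ maximizes $R$ if and only if it is positive, all $G_x(p)$ are equal, and
$$\sum_{x\ne x^*}m^-_x\le1\le\sum_{x\ne x^*}m^+_x.$$

**Proof:** The function $\xi\mapsto\sum_yp_ye^{-\xi_y}$ is convex, so its maximum over $\Xi$ is attained at some $\xi(x,u)$. Theorem 4.1 gives the formula.

Taking $u$ at the endpoints in (5) shows that

$$G(p)\le\min_yp_y.\tag{6}$$

Since $G>0$ at positive vectors, every maximizer is positive. For positive $p$, the objective in (5) has a negative derivative at $\mu_x$ and a positive one at $\mu_{x^*}$, so its minimizers are interior.

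The superdifferential of the concave function $G$ at $p$ is the convex hull of the vectors $J_{x^*}(u)e_{x^*}+J_x(u)e_x$ that attain $G(p)$. A positive $p$ is optimal exactly when this hull contains a positive multiple of $\mathbf 1$. Divide each vector by $J_x(u)$. The condition then says that every $x\ne x^*$ attains $G(p)$, and that $1$ is a sum of numbers taken one from each interval $[m_x^-,m_x^+]$. □

The formula for $R$ also holds for $M=2$, where randomization can be free. For two unit-variance normal alternatives with gap $2\delta$, we have $\Gamma^*=\delta^2/2$, and a fair coin gives
$$e^{-R}=e^{-\delta^2/2}\max_{|t|\le\delta}e^{-t^2/2}\cosh(\delta t).$$
The coin is thus rate-optimal exactly when $\delta\le1$.

With more alternatives, $\Gamma$ has a kink at $\alpha^*$. A small deviation of the shares then causes a first-order loss in $\Gamma$, while the cost of producing that deviation is of smaller order. The next theorem makes this precise.

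**Theorem 4.2.** Let $M>2$, and suppose that $q^n=f(N^n/|N^n|)$, where $f:\Sigma\to\Sigma$ is continuous at $\alpha^*$. Then the allocation is not rate-optimal. In particular, $R^*<\Gamma^*$.

**Proof:** Suppose that it is rate-optimal. By Lemma 2.1,

$$Ee^{-\Gamma(N^n)}=e^{-n\Gamma^*+o(n)}.\tag{7}$$

Outside any neighbourhood of $\alpha^*$ in $\Sigma$, the function $\Gamma$ is bounded above by a constant smaller than $\Gamma^*$. Hence (7) implies $N^n/|N^n|\to\alpha^*$ in probability. It follows that $Eq^n\to f(\alpha^*)$, and so $EN^n/n\to f(\alpha^*)$. Therefore $f(\alpha^*)=\alpha^*$.

Fix $x\ne x^*$. Since $M>2$, the vector $g^x$ has both zero and positive entries. Jensen's inequality is thus strict, and $h(\alpha^*,g^x)<\alpha^*\cdot g^x=\Gamma^*$. Choose $\gamma<\Gamma^*$ and $\delta\in(0,1)$ such that $h(f(a),g^x)\le\gamma$ whenever $\|a-\alpha^*\|_\infty\le2\delta$.

Let $k=\lceil(1-\delta)n\rceil$. There is a sequence $\delta_n\to0$ such that $\|N^k/|N^k|-\alpha^*\|_\infty\le\delta_n$ with probability at least $1/2$. Between stages $k$ and $n$, each share changes by at most $\delta$. On this event, for large $n$, we therefore have $h(q^t,g^x)\le\gamma$ for $k\le t<n$, whatever decisions are made. Conditioning as in Theorem 4.1,
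$$Ee^{-\Gamma(N^n)}\ge Ee^{-g^x\cdot N^n}\ge\tfrac12\exp\big(-k\Gamma^*-(n-k)\gamma-o(n)\big).$$
This contradicts (7). The last claim follows by taking $f$ to be constant. □

We now measure the loss. The reciprocal of an exponent is the number of samples needed per unit of log error probability. Define
$$\phi(w)=\frac1{1-e^{-1/w}}=\frac12+\frac12\coth\frac1{2w},\qquad\phi(0)=1.$$
Then $\phi'(w)=(t/\sinh t)^2$ with $t=1/(2w)$. Hence $\phi$ is increasing and convex, and $w+\frac12\le\phi(w)\le w+1$. Corollary 4.2 says that $\phi(1/R(p))=1/G(p)$.

**Theorem 4.3.**

a) The oracle satisfies
$$\alpha^*_{\min}\big(1-e^{-\Gamma^*/\alpha^*_{\min}}\big)\le1-e^{-R(\alpha^*)}\le\alpha^*_{\min}.$$

b) The probabilities $p_y\propto1/(1-e^{-\Gamma^*/\alpha^*_y})$ satisfy
$$\frac1{R^*}\le\frac1{R(p)}\le\frac1{\Gamma^*}+c_M,\qquad c_M=\frac1{\log\frac M{M-1}}<M-\frac12.$$
The constant $c_M$ cannot be reduced, even in the bound on $1/R^*$.

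c) In every normal problem with a common variance,
$$\frac1{R^*}\ge\frac1{\Gamma^*}+\frac{M-\sqrt{M-1}}2-1.$$

**Proof:** a) The upper bound is (6). For the lower bound, fix $(x,u)$, and put $a=\alpha^*_{\min}$ and $t_y=\alpha^*_yI_y(u)$ for $y\in\{x,x^*\}$. Then $t_x+t_{x^*}\ge\Gamma^*$. Since $s\mapsto s(1-e^{-t/s})$ is nondecreasing, $\alpha^*_yJ_y(u)\ge a(1-e^{-t_y/a})$. The right side is increasing and subadditive in $t_y$, which gives the bound.

b) Put $w_y=\alpha^*_y/\Gamma^*$ and $Z=\sum_y\phi(w_y)$, so that $p_y=\phi(w_y)/Z$. The function $t\mapsto\phi(w)(1-e^{-t/w})$ is concave and increasing, and equals $t$ at $t=0$ and $t=1$. Hence
$$\phi(w_y)J_y(u)\ge\min\{w_yI_y(u),1\}.$$
Because $w_{x^*}I_{x^*}(u)+w_xI_x(u)\ge1$, we obtain $G(p)\ge1/Z$. The function $\phi-1$ is convex and vanishes at zero, so it is superadditive. Using $\phi(c_M)=M$,
$$\phi(1/R(p))\le Z\le\phi(1/\Gamma^*)+M-1\le\phi(1/\Gamma^*+c_M).$$
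For sharpness, (6) gives $G\le1/M$, so $1/R^*\ge c_M$ in every problem. Scaling up the means of a normal problem sends $1/\Gamma^*$ to zero.

c) For each $x\neq x^*$, choose $\tilde u_x\in(\mu_x,\mu_{x^*})$ with $J_{x^*}(\tilde u_x)=m_xJ_x(\tilde u_x)$, where $m_x<1$ is as in (3). Then $G(p)/J_x(\tilde u_x)\le p_{x^*}m_x+p_x$ for every $p$. Summing over $x$ gives

$$\phi(1/R^*)\ge\sum_{x\neq x^*}\frac1{J_x(\tilde u_x)}.\tag{8}$$

Fix $x$, and write $m=m_x$, $J=J_x(\tilde u_x)$, $a^2=I_x(\tilde u_x)$ and $b^2=I_{x^*}(\tilde u_x)$ with $a,b>0$. With a common variance, $\sqrt{I_x}+\sqrt{I_{x^*}}$ equals a constant $d$ on $[\mu_x,\mu_{x^*}]$. Thus $a+b=d$ and $1/I_x(u_x)=(1+\sqrt m)^2/d^2$.

The bound $\phi(w)\ge w+\frac12$ says that $J_y/I_y\le1-J_y/2$. By Cauchy–Schwarz,
$$(1+\sqrt m)^2J\le d\Big(\frac Ja+\frac{mJ}b\Big)\le d^2-\frac{dJ(a+mb)}2.$$
Since $b<a$, concavity of $1-e^{-t}$ gives $b^2/a^2\le m$, and hence $b/d\le\sqrt m/(1+\sqrt m)$. Dividing the last display by $d^2J$, we find
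$$\frac1J\ge\frac1{I_x(u_x)}+\frac{a+mb}{2d}\ge\frac1{I_x(u_x)}+\frac{1-\sqrt m+m}2.$$
Now sum over $x$. By (3), (4) and $\sum_x\sqrt{m_x}\le\sqrt{M-1}$, the right side of (8) is at least $1/\Gamma^*+(M-\sqrt{M-1})/2$. The claim follows from $\phi(w)\le w+1$. □

Thus, with a common variance and large $M$, the best independent sampling costs between roughly one half and one extra sample per alternative for each unit of log error probability.

### 4.3 How much randomization is free

For the biased coin in Figure 2, let $v^n=\min_xK^n_x/\alpha_x$. This is the size of the largest allocation with exact shares $\alpha$ that is contained in the first $n$ decisions. We bound its exponential moment uniformly in $\alpha$.

**Lemma 4.2.** If $0<\gamma\le\log(1/\rho)$, then for every positive target on at most $M$ alternatives and every $n$,
$$Ee^{-\gamma v^n}\le M\big(1+n(1-\rho)e^\gamma\big)^{M-1}e^{-n\gamma}.$$

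**Theorem 4.4.** Let $\gamma=\min\{\Gamma(\alpha),\log(1/\rho)\}$. The biased coin with target $\alpha$ satisfies
$$P_n\le M(M-1)\big(1+n(1-\rho)e^{\gamma}\big)^{M-1}e^{-n\gamma}.$$
In particular, it is rate-optimal when $\alpha=\alpha^*$ and $\rho\le e^{-\Gamma^*}$. Moreover, for $Q=\{q\in\Sigma:q\ge\rho\alpha^*\}$,

$$\min\Big\{\Gamma^*,\log\frac1\rho\Big\}\le V(Q)\le\min\Big\{\Gamma^*,\log\frac1{\rho(1-\alpha^*_{\min})}\Big\}.\tag{9}$$

**Proof:** We have $N^n\ge K^n\ge v^n\alpha$. Since $\Gamma$ is nondecreasing and homogeneous, $\Gamma(N^n)\ge\gamma v^n$. Lemmas 2.1 and 4.2 give the bound on $P_n$. Together with Theorem 4.1, this proves the first inequality in (9).

For the second, let $y$ have the smallest optimal share. The set $\Xi$ contains a multiple $\xi$ of $e_y$: take $\xi(y,\mu_{x^*})$ if $y\ne x^*$, and any $\xi(x,\mu_x)$ otherwise. For every $q\in Q$,
$$e^{-h(q,\xi)}\ge\sum_{z\ne y}q_z\ge\rho(1-\alpha^*_{\min}).$$
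Finally, $V(Q)\le V(\Sigma)=\Gamma^*$. □

The threshold $e^{-\Gamma^*}$ is the best that can be stated in terms of $\Gamma^*$ and $M$.

**Corollary 4.3.** Let $M>2$, $\gamma>0$ and $e^{-\gamma}<\rho<1$. There is a normal problem with $M$ alternatives and $\Gamma^*=\gamma$ in which no static allocation with $q^n\ge\rho\alpha^*$ is rate-optimal.

**Proof:** Take unit variances, and send one inferior mean $\mu_y$ to $-\infty$ with the others fixed. Then $\Gamma^*$ stays bounded, while
$$\Gamma^*=\frac{(\mu_{x^*}-\mu_y)^2}{2(1/\alpha^*_{x^*}+1/\alpha^*_y)}\ge\frac{\alpha^*_{\min}(\mu_{x^*}-\mu_y)^2}4.$$
Hence $\alpha^*_{\min}\to0$, and we may arrange that $\rho(1-\alpha^*_{\min})>e^{-\gamma}$. Rescale the means so that $\Gamma^*=\gamma$. This does not change $\alpha^*$, and (9) gives $V(Q)<\Gamma^*$. □

### 4.4 Adaptive procedures

Because Lemma 4.2 is uniform in the target, the target may be chosen from the data. Consider a procedure with deterministic batch sizes $b_j\ge1$ and cumulative sizes $s_j=b_1+\cdots+b_j$, where $b_j\to\infty$ and $b_{j+1}/s_j\to0$. Before batch $j$, it uses past samples to choose integer quotas $k^j_x\ge0$ summing to $b_j$. After the batch, it makes a selection $\hat x^j$ by any rule.

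We randomize the procedure as follows. Carry out batch $j$ using the biased coin with fresh counters and target $k^j/b_j$, restricted to its support, until every quota is met. Discard any samples beyond the quotas. After $n$ samples in total, including discarded ones, report the selection $\tilde x^n$ from the last completed batch, or an arbitrary $\hat x^0$ if there is none.

**Theorem 4.5.** If $\liminf_j-\frac1{s_j}\log P(\hat x^j\ne x^*)\ge r>0$, then
$$\liminf_{n\to\infty}-\frac1n\log P(\tilde x^n\ne x^*)\ge\min\{r,\log(1/\rho)\}.$$

**Proof:** Put $\gamma=\log(1/\rho)$ and fix $0<\lambda<\min\{r,\gamma\}$. Let $\tau\ge b$ be the duration of a batch of size $b$. If $\tau>b+t$, then $v^{b+t}<b$. By Markov's inequality and Lemma 4.2,
$$P(\tau>b+t)\le M\big(1+(b+t)e^\gamma\big)^{M-1}e^{-\gamma t}.$$
Summing over $t\ge0$ gives $Ee^{\lambda\tau}\le Cb^{M-1}e^{\lambda b}$, where $C\ge1$ depends only on $M$, $\rho$ and $\lambda$.

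Take the retained samples from one array and the discarded samples from another, both independent of the coin. The quotas and selections are then functions of the first array, with the same law as in the original procedure. Given this array, the durations $\tau_j$ are independent and obey the preceding bound. Also, $P(\hat x^j\ne x^*)\le C'e^{-\lambda s_j}$ for some $C'$ and all $j\ge0$, where $s_0=0$.

If exactly $j$ batches are complete at stage $n$, then $s_j\le n<\tau_1+\cdots+\tau_{j+1}$. Conditioning on the first array and applying Markov's inequality,
$$P(\tilde x^n\ne x^*)\le C'e^{-\lambda n}\sum_{j:s_j\le n}e^{\lambda b_{j+1}}\prod_{i\le j+1}Cb_i^{M-1}.$$
There are at most $n+1$ terms. Our conditions on the batch sizes imply that $b_{j+1}$ and $\sum_{i\le j+1}\log(Cb_i^{M-1})$ are $o(n)$, uniformly over these terms. The sum is therefore $e^{o(n)}$. Let $\lambda$ increase to $\min\{r,\gamma\}$. □

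The theorem also covers fully sequential procedures that do not use the budget, such as BOLD. To put one in batch form, we store samples before using them, as in Komiyama et al. (2022). Batch $j$ raises the stock of unused samples of each alternative to $j$, and the procedure is then advanced by $j$ steps using the stock. Here $b_j=M+j-1$, and $j(j+1)/2\sim s_j$ steps have been made after $j$ batches. The conversion therefore preserves any lower bound on the exponent.

## 5 Numerical illustration

Consider three unit-variance normal alternatives with means $(0,-1,-10)$. Solving (3) gives $\alpha^*\approx(0.4988,\,0.4987,\,0.0025)$ and $\Gamma^*\approx0.1247$. If $p_1=p_2\ge p_3$, then (5) gives, up to a negligible error,
$$G(p)=\min\{2p_1(1-e^{-1/8}),\,p_3\}.$$
Table 1 lists the resulting exponents. They are evaluated from the formulas above, not simulated. The last column is the asymptotic budget needed for a given error probability, relative to the deterministic optimum.

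| Allocation | Exponent | Relative budget |
|---|---|---|
| Deterministic shares $\alpha^*$ | 0.1247 | 1 |
| Independent draws from $\alpha^*$ (the oracle) | 0.0025 | 49.7 |
| Independent uniform draws | 0.0816 | 1.53 |
| Independent draws as in Theorem 4.3(b) | 0.1049 | 1.19 |
| Best independent draws (Corollary 4.2) | 0.1111 | 1.12 |
| Biased coin with target $\alpha^*$ and $\rho=0.88$ | 0.1247 | 1 |

Table 1: Error exponents for means $(0,-1,-10)$.

The oracle's exponent is set by the worst alternative, and it tends to zero as that alternative gets worse. Correcting 12% of the oracle's decisions restores the optimal exponent. These comparisons are asymptotic and omit prefactors, which can be important at small budgets.

## 6 Conclusion

Optimal shares and optimal sampling probabilities are different objects. We have found the best error exponent under any constraint on the sampling probabilities, together with a balancing rule that attains it. With more than two alternatives, independent sampling and continuous feedback always fall short of the deterministic optimum.

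This gives a theoretical reason for the kind of abrupt switching used by BOLD, even when there is nothing to learn. It also shows that such switching is needed only rarely when $\Gamma^*$ is small: a fraction $e^{-\Gamma^*}$ of the decisions can always be left to chance.

## 7 Appendix: proofs

### 7.1 Proof of Lemma 2.1

The allocation is independent of the samples, so we may condition on $N^n=N$.

For the upper bound, fix $x\ne x^*$ and let $u$ be the minimizer in (2). Then $t=N_xI_x'(u)=-N_{x^*}I'_{x^*}(u)$ is positive. Since $\Psi_y(I'_y(u))=uI_y'(u)-I_y(u)$,
$$P(\theta^n_x\ge\theta^n_{x^*})\le Ee^{t(\theta^n_x-\theta^n_{x^*})}=e^{-\Gamma_x(N)}.$$
Sum over $x\neq x^*$.

For the lower bound, choose a finite grid in each $[\mu_x,\mu_{x^*}]$ so that every $u$ has a grid point $u'$ at which both rate functions are within $\delta/2$ of their values at $u$. Let $\bar W_{y,k}$ be the mean of the first $k$ samples of $y$. Assumption 2.1 implies $P(\bar W_{x,k}>u')>0$ and $P(\bar W_{x^*,k}<u')>0$ for every $k$.

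Cramér's theorem (Dembo & Zeitouni, 2009, Theorem 2.2.3) states that $\liminf_k\frac1k\log P(\bar W_{y,k}\in O)\ge-\inf_OI_y$ for open $O$. By continuity of the rate functions, there is thus $c_1>0$ such that, for all $k\geq1$ and all grid points,
$$P(\bar W_{x,k}>u')\ge c_1e^{-k(I_x(u')+\delta/2)},\qquad P(\bar W_{x^*,k}<u')\ge c_1e^{-k(I_{x^*}(u')+\delta/2)}.$$
Take $(x,u)$ attaining $\Gamma(N)$, and multiply these bounds at the associated $u'$. The conditional error probability is at least $c_1^2e^{-\Gamma(N)-\delta|N|}$. Since $|N|=n+M$, the claim follows. □

### 7.2 Proof of Lemma 4.1

Let $B$ bound all coordinates of vectors in $\Xi$, and put $\ell^t_x=\Gamma_x(N^{t+1})-\Gamma_x(N^t)$. Using each of the minimizers $u^t_x$ and $u^{t+1}_x$ in the other's problem gives

$$0\le\xi(x,u^{t+1}_x)\cdot e_{x^t}\le\ell^t_x\le\xi(x,u^t_x)\cdot e_{x^t}\le B.\tag{10}$$

The minimizer in (2) solves $(1-r)I'_{x^*}(u)+rI'_x(u)=0$, where $r=N_x/(N_x+N_{x^*})$. The second derivatives are bounded away from zero on $[\mu_x,\mu_{x^*}]$. Hence this solution, and with it $\xi(x,u)$, is Lipschitz in $r\in[0,1]$. The ratio $r$ changes only when $x$ or $x^*$ is sampled, and by at most $1/k$ on the $k$th such occasion. The differences between the second and fourth terms of (10) therefore sum, over $t<n$, to $O(1+\log n)$. Consequently, for a constant $C_1$ that does not depend on the decisions,

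$$\sum_{t<n}\xi^t_{x^t}\le\sum_{t<n}\sum_{x\neq x^*}\lambda^t_x\ell^t_x+C_1(1+\log n).\tag{11}$$

The rest is the exponential weights argument (Cesa-Bianchi & Lugosi, 2006, Ch. 2). Put $\eta_t=(t+1)^{-1/2}$ and
$$\Phi_t(\eta)=-\frac1\eta\log\Big(\frac1{M-1}\sum_{x\ne x^*}e^{-\eta\Gamma_x(N^t)}\Big).$$
By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. By Hoeffding's lemma,
$$\Phi_{t+1}(\eta_{t+1})\ge\Phi_{t+1}(\eta_t)\ge\Phi_t(\eta_t)+\sum_{x\neq x^*}\lambda^t_x\ell^t_x-\frac{\eta_tB^2}8.$$
We also have $\Phi_0(\eta_0)\ge0$, $\sum_{t<n}\eta_t\le2\sqrt n$, and
$$\Phi_n(\eta_n)\le\Gamma(N^n)+\sqrt{n+1}\,\log(M-1).$$
Summing over $t$ and combining with (11) proves the lemma. □

### 7.3 Proof of Lemma 4.2

It suffices to treat exactly $M$ alternatives, since the bound increases with $M$. For a set $S$ of alternatives, write $K^t(S)=\sum_{x\in S}K^t_x$ and $\alpha(S)=\sum_{x\in S}\alpha_x$.

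Given a sample path, let $z$ be the first alternative attaining $v^n$. For $x\ne z$, let $t_x\in\{0,\ldots,n-1\}$ be the last stage at which $x$ receives a correction, with $t_x=-1$ if there is none. Call $(z,(t_x)_{x\ne z})$ the *pattern* of the path, and call the stages $t_x\ge0$ *special*. Define
$$S_t=\{z\}\cup\{x\ne z:t_x>t\},\qquad Y_t=\frac{K^t(S_{t-1})}{\alpha(S_{t-1})}.$$
Thus $Y_t$ is a weighted average of the ratios $K^t_x/\alpha_x$ over $S_{t-1}$, with $Y_0=0$ and $Y_n=v^n$. There are two kinds of stages.

*Case 1: $t=t_x$ is special.* Then $x$ has the smallest ratio at stage $t$, and $S_t=S_{t-1}\setminus\{x\}$. The counters in $S_t$ do not change. Removing the smallest term cannot lower an average, so $Y_{t+1}\ge Y_t$.

*Case 2: $t$ is not special.* Then $S_t=S_{t-1}$ and $Y_{t+1}-Y_t=1_{\{x^t\in S_t\}}/\alpha(S_t)$. If the stage is a correction, then $x^t\in S_t$, because $x^t$ either equals $z$ or is corrected again later.

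For a fixed pattern, define random variables $D_t$ as follows. At a special stage, $D_t$ is the indicator that the stage is a correction. At any other stage, $D_t=1$ if the stage is a draw that falls outside $S_t$, and $D_t=e^{-\gamma/\alpha(S_t)}$ otherwise. The two cases show that $e^{-\gamma v^n}\le\prod_{t<n}D_t$ on every path with this pattern.

With the pattern fixed, $D_t$ depends only on the coin toss and the draw at stage $t$. These variables are therefore independent, and

$$Ee^{-\gamma v^n}\le\sum_{\text{patterns}}\ \prod_{t<n}ED_t.\tag{12}$$

At a special stage, $ED_t=1-\rho$. At any other stage, put $a=\alpha(S_t)$ and $r=e^{-\gamma}\ge\rho$. Then
$$ED_t=r^{1/a}+\rho(1-a)(1-r^{1/a})\le r^{1/a}+r(1-a)(1-r^{1/a})\le r.$$
The last inequality rearranges to $r^{(1-a)/a}\le a+(1-a)r^{1/a}$, which is the weighted arithmetic–geometric mean inequality.

A pattern with $k$ special stages thus contributes at most $e^{-n\gamma}\big((1-\rho)e^\gamma\big)^k$ to (12). There are at most $M\binom{M-1}kn^k$ such patterns. Summing over $k=0,\ldots,M-1$ gives the stated bound. □
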